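\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mx}[1]{\|#1\|_{\max}}

\title{A Whole-Image Bernstein--von Mises Theorem for\\ Bayesian Tensor Envelope Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule

\begin{abstract}
Bayesian tensor envelope regression produces very short credible intervals for the effect of a covariate at each voxel of a brain image. We determine their frequentist coverage when the image grows and the number of subjects is small, or even fixed. The envelope and all covariance factors are unknown. We prove that the posterior of the entire coefficient image behaves like the flat-prior posterior in a Gaussian shift experiment, displaced by an explicit bias. This gives the limiting coverage of voxelwise intervals, asymptotically exact simultaneous bands, and a familywise threshold for activation maps. For $n$ images of order $m\ge3$ and side $r$, with separated material and immaterial spectra, these results hold at signal-to-noise ratios polylogarithmic in $r$. Existing entrywise theory for low-rank tensors of order three requires $r^{3/4}$. Under such separation and a diffuse prior, the bias is negligible at all signal strengths if and only if $nr^{m-3}\to\infty$, so three-dimensional images are the critical case. A closed-form correction of the posterior draws removes the bias.
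\end{abstract}

\hrule

\section{Introduction}

A neuroimaging regression usually ends with a map. Each voxel receives an estimated effect and a measure of uncertainty, and voxels whose standardized effect exceeds a threshold are reported as active. The number of voxels is far larger than the number of subjects, so large-sample theory gives no reason to trust such a map.

Envelopes \citep{cook} gain efficiency by discarding response variation that is unrelated to the predictors. \citet{li} extended them to tensor responses, and \citet{khare} and \citet{chak} developed Bayesian versions. \citet{naji} combined the two ideas to study alcohol use. In their simulations, with 30 or 50 subjects, the credible intervals become shorter as the image becomes larger. In their data analysis the intervals are about a thousand times shorter than those of the competing models. Coverage is not reported, and their consistency argument conditions on the envelope and the covariance. This leaves open whether intervals so short can be valid, and what the threshold for the map should be.

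The closest distribution theory concerns low-rank tensors in independent noise. For order three and side $r$, \citet{xia} and \citet{agt} obtain entrywise confidence intervals when the signal-to-noise ratio exceeds $r^{3/4}$, up to logarithms. The latter paper also treats small sets of entries simultaneously. Under low rank alone, consistent estimation is impossible below $r^{1/2}$ \citep{zhangxia}. Bernstein--von Mises theorems for covariance matrices and spectral projectors \citep{gao,silin,sarkar} rely on a growing number of observations. Kronecker covariance factors can be estimated from very few large tensors \citep{franks,mcc,he}. That fact underlies our results, but it concerns error rates of point estimators.

This paper gives a distribution theory for the tensor envelope posterior. First, we prove a Bernstein--von Mises theorem that is uniform over all voxels, including those where the limit is not Gaussian. It allows a fixed number of subjects, although there are of order $r^2$ nuisance parameters. The envelope may be identified by an eigenvalue gap, by the signal, or by both. Second, we compute the limiting coverage, find when it falls below the nominal level, and correct the posterior in that case. Third, we give a threshold for inactive regions that pays for the number of image slices instead of the number of voxels.

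Section \ref{review} reviews the model. Section \ref{method} gives the prior and the theorems. Section \ref{examples} applies them to four scenarios, and Section \ref{conc} concludes. The theorems are proved in the Appendix.

\section{Brief Review}\label{review}

\subsection{Tensor Notation}
For a tensor $\mathbb A$, we write $\mathbb A_{(k)}$ for its mode-$k$ matricization, $\times_k$ for the mode-$k$ product, and $\llbracket\mathbb A;M_1,M_2,\ldots\rrbracket=\mathbb A\times_1M_1\times_2M_2\cdots$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. A subscript $-k$ denotes a Kronecker product over the modes other than $k$. Identity factors are suppressed. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$ or on the image size.

\subsection{Linear Model with Tensor Response}
We observe independent images
\[
\Y_i\sim TN(\beta\times_{m+1}x_i;\Sigma_1,\ldots,\Sigma_m),\qquad i=1,\ldots,n,
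\]
in $\mathbb R^{r_1\times\cdots\times r_m}$. Here $TN$ is the normal law with covariance $\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1$, and the $x_i$ are the rows of a fixed $n\times p$ matrix $X$. An index $v=(v_1,\ldots,v_{m+1})$ of $\beta$ specifies a voxel and a covariate.

\subsection{Tensor Envelope}
The model of \citet{li} assumes that
\[
\beta=\llbracket\eta;\Gamma_{11},\ldots,\Gamma_{1m},I_p\rrbracket,\qquad
\Sigma_k=\Gamma_{1k}\Omega_{1k}\Gamma_{1k}^T+\Gamma_{0k}\Omega_{0k}\Gamma_{0k}^T,
\]
where $[\Gamma_{1k},\Gamma_{0k}]$ is orthogonal and $\Gamma_{1k}$ has $u_k$ columns. As in \citet{khare}, the bases are chosen so that $\Omega_{1k}=\operatorname{diag}(\omega_{1k,i})$ and $\Omega_{0k}=\operatorname{diag}(\omega_{0k,j})$. These are the material and immaterial variances. We write $P_k=\Gamma_{1k}\Gamma_{1k}^T$, denote the full parameter by $\theta$, and mark true values with a star.

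\section{Methodology}\label{method}

\subsection{Prior Distributions}
The matrices $[\Gamma_{1k},\Gamma_{0k}]$ are Haar distributed. The $\omega_{1k,i}$ and $\omega_{0k,j}$ have inverse-gamma densities $\pi_{1k}$ and $\pi_{0k}$ with arbitrary fixed hyperparameters. All of these variables are independent, and given them
\[
\eta\sim TN(0;\Omega_{11},\ldots,\Omega_{1m},\tau^2I_p).
\]
For $\tau=1$ this is the prior of \citet{naji}, with prior mean zero and the uniform member of the Bingham family. Their ordering and sign conventions only relabel $\theta$. Let $\hat\beta_v$ and $\hat s_v$ be the posterior mean and standard deviation of $\beta_v$.

\subsection{Reparametrization}
For $z=(z_0,\ldots,z_m)$, with $z_0$ of the same shape as $\eta$ and $z_k\in\mathbb R^{(r_k-u_k)\times u_k}$, put
\[
f(z)=\llbracket\eta^*+z_0;\ \Gamma^*_{11}+\Gamma^*_{01}z_1,\ldots,\Gamma^*_{1m}+\Gamma^*_{0m}z_m,\ I_p\rrbracket .
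\]
Thus $f(0)=\beta^*$. The Fisher information for row $j$ of $z_k$ is
\begin{equation}\label{info}
\I_{kj}=N_k\operatorname{diag}_i\left\{\frac{(\omega_{1k,i}-\omega_{0k,j})^2}{\omega_{1k,i}\,\omega_{0k,j}}\right\}
+\frac{\eta_{(k)}(X^TX\otimes\Omega_{1,-k}^{-1})\eta_{(k)}^T}{\omega_{0k,j}},\qquad N_k=n\prod_{l\ne k}r_l .
\end{equation}
The first term grows with the image even when $n$ is fixed. Define the bias
\begin{equation}\label{bias}
\Delta=-\sum_{k=1}^m\eta\times_kV_k-\eta\times_{m+1}(I_p+\tau^2X^TX)^{-1},\qquad V_k=\sum_j\I_{kj}^{-1}.
\end{equation}
These quantities are evaluated at $\theta^*$ unless an argument is shown. We identify $\Delta$ with the point $(\Delta,0,\ldots,0)$. The \emph{corrected posterior} is obtained by replacing $\eta$ with $\eta-\Delta(\theta)$ in each posterior draw for which $\|\Delta(\theta)\|\le\|\eta\|$.

Let $\mathcal N$ be the law of $Z=(Z_0,\ldots,Z_m)$ when
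\[
Z_0\sim TN(0;\Omega^*_{11},\ldots,\Omega^*_{1m},(X^TX)^{-1}),\qquad \text{row $j$ of }Z_k\sim N(0,\I_{kj}^{-1}),
\]
all independently. Let $y_0(z)$ be $z_0$ whitened by the covariance of $Z_0$, and put
\[
y_{ki}(z)=C_{ki}^{-1/2}z_k^T\Gamma_{0k}^{*T}e_i,\qquad C_{ki}=\sum_j(\Gamma_{0k}^*)_{ij}^2\,\I_{kj}^{-1}.
\]
Blocks with $C_{ki}=0$ are omitted. Each block is standard normal under $\mathcal N$. The entry $f_v(z)$ depends only on $y_v=(y_0,y_{1v_1},\ldots,y_{mv_m})$, and it is affine in each of these blocks. Set
\[
\mx z=\max\big\{\|y_0(z)\|,\ \max_{k,i}\|y_{ki}(z)\|\big\},\qquad
\mu=\max_{k,i,j}\ (\Gamma_{0k}^*)_{ij}^2\,\|C_{ki}^{-1/2}\I_{kj}^{-1/2}\|^2 .
\]
The leverage $\mu$ always lies between $1/\max_k r_k$ and $1$. If immaterial eigenvalues are repeated, any eigenbasis may be used.

\subsection{Posterior Limit}
Let $r=\max_kr_k\to\infty$, let $\delta=\min_{k,i,j}|\omega^*_{1k,i}-\omega^*_{0k,j}|\ge0$, and write
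\begin{gather*}
L=\log r,\qquad N=nr^{m-1},\qquad \lambda=\sqrt n\,\|\beta^*\|,\qquad g=\tau^2n,\\
H=N\delta^2+\lambda^2,\qquad h=\min(H,N),\qquad \eps=\sqrt{rL/N}.
\end{gather*}
Here $\lambda$ is the signal-to-noise ratio, and $H$ measures the information about the envelope. We assume the following.
\begin{itemize}
\item[(A1)] The integers $m,p,u_k$ are fixed, $r_k\asymp r$, $p<n\le r^C$ and $\tau\le r^C$. The eigenvalues of $X^TX/n$ and of each $\Sigma_k^*$ lie in $[c,C]$. The $u_k$th singular value of $\beta^*_{(k)}$ is at least $c\|\beta^*\|$.
\item[(A2)] $L+r^2L/H+r\eps\min(1,g\eps)=o(\lambda^2)$, and $g\gtrsim\lambda+\lambda^2/r$.
\item[(A3)] $\mathfrak e:=rL^{3/2}\sqrt{\mu/h}+(rL)^{3/2}/h+1/g=o(1/L)$.
\end{itemize}
For example, given (A1), conditions (A2) and (A3) hold when $m\ge3$, $\tau=1$, $\delta\asymp\|\beta^*\|\asymp1$ and $n\ge L^6$. Section \ref{examples} also gives examples with $n$ fixed and with $\delta=0$.

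\begin{theorem}[Whole-image Bernstein--von Mises theorem]\label{bvm}
Assume (A1)--(A3). The data $\Y$, a posterior draw $\theta$, and $Z,Z'\sim\mathcal N$ can be placed on one probability space so that $Z'$ is independent of $(\Y,Z)$, the law of $\theta$ given $(\Y,Z)$ is the posterior, and the following hold.
\begin{itemize}
\item[(a)] With probability tending to one,
\[
\beta=f(\Delta+Z+Z'+\mathcal R),\qquad \mx{\mathcal R}=O_P(\mathfrak e).
\]
\item[(b)] With $s_v^2=\operatorname{var}\{f_v(\Delta+Z+Z')\mid Z\}$,
\[
\max_{\text{all }v}\ \frac{|\hat\beta_v-f_v(\Delta+Z)|+|\hat s_v-s_v|}{s_v}=O_P(\mathfrak e).
\]
\end{itemize}
The corrected posterior satisfies the same statements with $\Delta$ replaced by zero.
\end{theorem}

The variable $Z$ is the sampling error and $Z'$ is the posterior fluctuation. They have the same law, which is what makes frequentist coverage possible.

\subsection{Coverage and Activation Thresholds}
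Let $\ell_v$ be the differential of $f_v$ at zero. Then $\sigma_v^2=\operatorname{var}\ell_v(Z)$ is the Cram\'er--Rao bound for $\beta_v$. When $\sigma_v>0$, put
\[
d_v=\frac{\ell_v(\Delta)}{\sigma_v},\qquad
\varrho_v=\frac{\|f_v(\Delta+Z)-f_v(\Delta)-\ell_v(Z)\|_{L^2}}{\sigma_v}.
\]
Call an index set $\mathcal V$ \emph{regular} if $L^{(m+2)/2}\max_{\mathcal V}\varrho_v\to0$.

Regularity can be checked from the loadings. Let $\gamma_k$ be row $v_k$ of $\Gamma_{1k}^*$, and let $t_v=\min_k\|\gamma_k\|$. We have $\sqrt n\,\sigma_v\gtrsim\prod_k\|\gamma_k\|$ and $\I_{kj}\succeq cHI$. Expanding $f_v$ therefore gives, for $t_v\sqrt H\ge1$,
\begin{equation}\label{suff}
|d_v|\lesssim\frac{\lambda r}{H}+\frac\lambda g,\qquad
\varrho_v\lesssim\frac{1+\lambda r/H}{t_v\sqrt H}+\frac{\lambda}{t_v^2H}.
\end{equation}

\begin{theorem}[Coverage]\label{cover}
Assume (A1)--(A3), fix $\alpha\in(0,1)$, and let $\mathcal V$ be regular.
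\begin{itemize}
\item[(a)] Uniformly in $v\in\mathcal V$, $\hat s_v/\sigma_v\to1$ in probability and, with $z_\alpha=\Phi^{-1}(1-\alpha/2)$,
\[
P_*(|\hat\beta_v-\beta_v^*|\le z_\alpha\hat s_v)=\Phi(z_\alpha-d_v)-\Phi(-z_\alpha-d_v)+o(1).
\]
\item[(b)] Let $\hat c_\alpha(\mathcal V)$ be the posterior $(1-\alpha)$-quantile of $\max_{\mathcal V}|\beta_v-\hat\beta_v|/\hat s_v$. If $\sqrt L\max_{\mathcal V}|d_v|\to0$, then
\[
P_*\big(|\hat\beta_v-\beta_v^*|\le\hat c_\alpha(\mathcal V)\hat s_v\text{ for all }v\in\mathcal V\big)\to1-\alpha .
\]
\end{itemize}
For the corrected posterior both statements hold with $\Delta=0$, and hence with $d_v=0$.
\end{theorem}

If an effect is confined to a small box, most voxels are not regular. Many have $\sigma_v=0$, and their limiting posterior is built from products of normal variables. The next result covers them. Let $\mathcal V_0=\{v:t_v=0\}$. By (A1), these are the voxels that lie in an image slice on which $\beta^*$ vanishes.

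\begin{theorem}[Activation threshold]\label{null}
Assume (A1)--(A3), and let $c^0_\alpha\sim\sqrt{2\log r}$ solve
\[
\sum_{k=1}^mr_k\,P\{\chi^2_{u_k}>(c^0_\alpha)^2\}=\alpha .
\]
Then, for either posterior, $\limsup P_*(\max_{\mathcal V_0}|\hat\beta_v|/\hat s_v>c^0_\alpha)\le\alpha$.

Suppose also that the complement of $\mathcal V_0$ satisfies the conditions of Theorem \ref{cover}(b). Then the band $\hat\beta_v\pm\max\{c^0_\alpha,\hat c_\alpha(\text{all indices})\}\hat s_v$ covers the entire tensor $\beta^*$ with probability at least $1-2\alpha-o(1)$.
\end{theorem}

The first statement is a high-dimensional relative of the conservativeness of Wald tests at singular hypotheses \citep{drton}. For the $41\times54\times42$ images and $u=(10,10,2)$ of \citet{naji}, the formula gives $c^0_{0.05}\approx5.6$, where they used $16.7261$. This comparison is only illustrative, because the theorem is asymptotic and assumes the model.

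\section{Examples}\label{examples}
We assume (A1) throughout this section.

\medskip\noindent\textit{First Scenario: bounded effects and the original prior.}
Let $m\ge3$, $\tau=1$, $\delta\asymp\|\beta^*\|\asymp1$ and $n\ge L^6$. This is an asymptotic version of the fourth simulation of \citet{naji}. Conditions (A2) and (A3) hold for arbitrary eigenvectors, since $\mu\le1$.

For any $c>0$, (\ref{suff}) shows that $\mathcal V=\{v:t_v\ge r^{-1+c}\}$ is regular and that $\sqrt L\max_{\mathcal V}|d_v|\to0$. A typical loading is of the much larger order $r^{-1/2}$. The uncorrected intervals and the band on $\mathcal V$ are therefore asymptotically exact.

The terms $Z_1,\ldots,Z_m$ contribute only $O_P\{\lambda\sqrt L/(t_v\sqrt H)\}=o_P(1)$ to $\ell_v(Z)/\sigma_v$, uniformly on $\mathcal V$. So the intervals are asymptotically as short as those of an oracle who knows the envelope and the covariance. Their width is of order $(nr^m)^{-1/2}$ at typical loadings, against $n^{-1/2}$ for least squares. By Cauchy--Schwarz, $\hat c_\alpha(\mathcal V)^2$ is at most the $(1-\alpha)$-quantile of $\chi^2_{pu_1\cdots u_m}$ plus $o_P(1)$. Thus the simultaneous critical value stays bounded as the number of voxels grows.

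\medskip\noindent\textit{Second Scenario: a fixed number of subjects.}
Fix any $n>p$, and let $m\ge3$, $\delta\asymp1$, $\lambda\asymp L^3$ and $\tau^2\asymp L^4$. If $m=3$, assume $\mu=o(L^{-5})$. This is a weak delocalization condition, because here $\mu\asymp\max(\Gamma^*_{0k})_{ij}^2/\|\Gamma_{0k}^{*T}e_i\|^2$, which is $O_P(L/r)$ for a Haar basis. Then (A2) and (A3) hold, and so do all the conclusions of the first scenario.

\medskip\noindent\textit{Third Scenario: no gap.}
For arbitrary $\delta\ge0$, conditions (A2) and (A3) hold if $\min(N,\lambda^2)\ge r^{3/2}L^6$, $\mu\le r^{-1/2}$ and $g\ge\lambda+\lambda^2/r$. Without a gap, our signal requirement is thus the familiar $r^{3/4}$, up to logarithms.

\medskip\noindent\textit{Fourth Scenario: a strong focal effect.}
Let $p=u_k=1$, $r_k=r$, $X^TX=n$ and $g=N\ge r^{3/2}L^3$. Take
\[
\Gamma_{1k}^*=\gamma=(1,1,0,\ldots,0)^T/\sqrt2,\qquad \Sigma_k^*=I+\gamma\gamma^T,\qquad \lambda^2=2^{m-2}N .
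\]
A random basis of $\gamma^\perp$ shows that we may take $\mu\lesssim L/r$, so (A2) and (A3) hold. Formula (\ref{info}) gives $\I_{kj}=N$. The index $v=(1,\ldots,1)$ is regular by (\ref{suff}). At this index, $n\sigma_v^2=1+m/4$ and $\sqrt n\,\ell_v(\Delta)\sim-mr/(2\sqrt N)$, so that
\[
d_v\sim-\frac{m}{\sqrt{(m+4)\,nr^{m-3}}}.
\]
For two three-dimensional images, the nominal $95\%$ interval has limiting coverage $87.4\%$. For matrix responses with $n=o(r)$, the coverage tends to zero. In the other direction, $\delta\asymp1$ always gives $\lambda r/H\lesssim r/\sqrt N$ in (\ref{suff}). This proves the following.

\begin{corollary}[Sharp threshold]
Let $N\ge r^{3/2}L^3$. Consider all sequences of parameters and prior scales that satisfy (A1)--(A3), $\delta\asymp1$ and $\lambda=o(g)$. The uncorrected intervals have nominal limiting coverage at regular indices for every such sequence if and only if $nr^{m-3}\to\infty$. The corrected intervals have it in all cases.
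\end{corollary}

\section{Conclusion}\label{conc}
Short tensor envelope intervals can be valid with very few subjects, because every image fiber carries information about the envelope. On regular voxels, the only first-order obstacle to coverage is the bias (\ref{bias}), and it can be subtracted from the draws.

Our results concern the exact posterior under the full Kronecker likelihood. They assume a correctly specified Gaussian model, known and bounded envelope dimensions, and bounded condition numbers. We make no claim about the convergence of a particular sampler, or about the optimality of the logarithmic factors.

\section{Appendix}

Put $G=X^TX$, $b=\beta\times_{m+1}G^{1/2}$, $\xi=\eta\times_{m+1}G^{1/2}$ and $\Lambda=\{I_p+(\tau^2G)^{-1}\}^{-1}$. After an orthogonal change of the subject index, the first $p$ images form a tensor $\Y^{\rm fit}$ with mean $b$, and the others form a tensor $\Y^{\rm res}$ with mean zero. We pad tensors with zeros when needed, and write $E^*=\Y-b^*$. We work in the true eigenbases, so that $\Sigma_k^*$ is diagonal and $b^*=\xi^*$. Among the first $p$ images of $E^*$, let $E^{(0)}$ be the block that is material in every mode, and let $E^{(k)}$ be the block that is immaterial in mode $k$ only.

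The covariance factors are identified only up to scale. We write $\Psi_k$ for the factors on which the prior is placed. We write $\Sigma_k$ for their multiples that have the same Kronecker product and a common value of $\tr\Sigma_k/r_k$, and we take $\Psi_k^*=\Sigma_k^*$.

Let $a=\sqrt{rL/H}$ and $\kappa=rL/\sqrt h$. By (A3) and $\mu\ge1/r$,
\[
h\ge r^{3/2},\qquad \eps+a\lesssim\mathfrak e,\qquad \sqrt{rL}\,(\eps+a)\asymp\kappa,\qquad a\kappa\le\mathfrak e .
\]

Call a tensor \emph{thin} if it is supported on the first $p$ images and has bounded multilinear ranks. Let $\|\mathbb A\|_\sigma$ be the supremum of $\langle\mathbb A,\D\rangle$ over thin $\D$ of rank one and norm one. A Tucker expansion gives
\begin{equation}\label{thin}
|\langle\mathbb A,\D\rangle|\lesssim\|\mathbb A\|_\sigma\|\D\|\qquad\text{for thin }\D .
\end{equation}
We use two standard net bounds. Each holds with probability at least $1-2e^{-t}$ for $t\ge r$. First, centered Gaussian noise with bounded covariance has $\|\cdot\|_\sigma\lesssim\sqrt t$. Second, if $\Xi$ is a standard Gaussian matrix with at most $2r$ rows and $M\succeq0$ is fixed, the Hanson--Wright inequality \citep{rv} gives
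\begin{equation}\label{hw}
\|\Xi M\Xi^T-(\tr M)I\|\lesssim\|M\|_F\sqrt t+\|M\|t .
\end{equation}

\subsection{Residuals at a Posterior Draw}

Let $P^\Pi$ be the law of $(\theta,\Y)$ when $\theta$ comes from the prior and $\Y\sim P_\theta$. Let $Q$ be its law when $\Y\sim P_*$ and $\theta$ comes from the posterior. Comparing these laws is a classical device; see \citet{kleijn}. In our model, invariance makes the logarithmic cost of the comparison $rL$, although there are of order $r^2$ parameters. Fix $\mathcal Y=\{\|\Y\|\le r^C\}$ with $P_*(\mathcal Y)\to1$.

\begin{lemma}\label{transfer}
Let $\mathcal B\subset\{\Y\in\mathcal Y\}$ be invariant under the joint action of $\prod_kO(r_k)$ on $(\theta,\Y)$. Then $Q(\mathcal B)\le e^{C_0rL}P^\Pi(\mathcal B)$, where $C_0$ does not depend on $\mathcal B$.
\end{lemma}

\begin{proof}
The prior is invariant, so the posterior probability of $\mathcal B$ is an invariant function of $\Y$. Its $P_*$-expectation thus equals its expectation under $\bar p=\int p_{O\theta^*}\,dO$.

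Let $\theta$ have the true eigenvectors, with each eigenvalue and each entry of $\xi$ within $r^{-C'}$ of its true value. For $C'$ large, $p_{O\theta^*}\le e\,p_{O\theta}$ on $\mathcal Y$ for every $O$. These values of $(\omega,\xi)$ have prior probability at least $\exp(-CrL-C\lambda^2/g)$, and $\lambda^2/g\lesssim r$. Integrating over them and over $O$ shows that, on $\mathcal Y$, $\bar p$ is at most $e^{C_0rL}$ times the prior predictive density.
\end{proof}

Define
\begin{gather*}
F_k(b,\Sigma)=N_k^{-1}(\Y-b)_{(k)}\Sigma_{-k}^{-1}(\Y-b)_{(k)}^T,\\
\hat G_k=\frac{\Y^{\rm res}_{(k)}\Y^{{\rm res}\,T}_{(k)}}{(n-p)\prod_{l\neq k}r_l},\qquad
\hat\Sigma_k=(\tr\hat G_k/r_k)^{1/m-1}\hat G_k .
\end{gather*}
The last formula returns $\Sigma_k$ when it is applied to $\Ex_\theta\hat G_k$. Given $\Y$, call $\theta$ \emph{typical} if, for every $k$:
\begin{itemize}
\item[(T1)] the eigenvalues of $\Psi_k$ lie in $[c/L,CL^{m-1}]$, and $\|\Sigma_k-\Sigma_k^*\|\le C\eps$;
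\item[(T2)] $\|\Y-b\|_\sigma\le C\sqrt{rL}$;
\item[(T3)] $\|F_k(b,\Sigma)-\Sigma_k\|\le C\eps$;
\item[(T4)] $\|(I-P_k)\{F_k(b,\hat\Sigma)-F_k(b,\Sigma)\}P_k\|\le C\eps^2$.
\end{itemize}

\begin{lemma}\label{typical}
With $P_*$-probability tending to one, $\|\hat\Sigma_k-\Sigma_k^*\|\lesssim\eps$, $\theta^*$ is typical, the atypical set has posterior probability at most $e^{-r}$, and $\Ex(\|b\|^4\mid\Y)\le r^C$.
\end{lemma}

\begin{proof}
Restrict to the invariant event that $\Y\in\mathcal Y$ and that all eigenvalues of all $\hat G_k$ lie in $[c,C]$. By (\ref{hw}), its $P_*$-probability tends to one. In Steps 1 and 2 we discard only invariant sets of $P^\Pi$-probability $O(e^{-(C_0+1)rL})$. Lemma \ref{transfer} and Markov's inequality then give the posterior claim. The same concentration bounds at $\theta^*$ give the first two claims.

\emph{Step 1: (T1)--(T3).} Under the prior, $\tr\Psi_k^{-1}$ is a sum of $r_k$ independent gamma variables, so we may assume that it is at most $CrL$. At least half of the eigenvalues of each $\Psi_k$ then exceed $c/L$. Keep only those eigendirections in the modes $l\ne k$. Then (\ref{hw}) gives $\hat G_k\succeq cL^{1-m}\Psi_k$, and hence $\|\Psi_k\|\lesssim L^{m-1}$.

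Now apply (\ref{hw}) with $M=I_{n-p}\otimes\Psi_{-k}$. The relative error is $O(L^C\eps)=o(1)$, so $\hat G_k$ is within a factor two of $\Ex_\theta\hat G_k$ in the semidefinite order. The eigenvalues of every $\Sigma_k$ are therefore $\asymp1$, and those of $\Psi_k$ are $\gtrsim1/L$. A further application of the two net bounds gives $\|\hat\Sigma_k-\Sigma_k\|\lesssim\eps$, (T2) and (T3). Together with $\|\hat\Sigma_k-\Sigma_k^*\|\lesssim\eps$, this gives (T1).

\emph{Step 2: (T4).} There is nothing to prove if $m=1$. Fix $k$ and a parameter $\theta$ whose factors $\Sigma_l$ have eigenvalues $\asymp1$. In the eigenbasis of $\theta$, split $(\Y-b)_{(k)}$ into its material rows $E_1$ and its immaterial rows $E_0$. Under $P_\theta$ these are independent, and we may assume that their norms are $O(\sqrt N)$.

For $l\ne k$, form $\tilde\Sigma_l$ in the same way as $\hat\Sigma_l$, after replacing the contribution of $E_1$ to $\hat G_l$ by its expectation. That contribution involves $O(N/r)$ columns, so (\ref{hw}) gives
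\[
\|\tilde\Sigma_l-\hat\Sigma_l\|\lesssim\vartheta:=\sqrt{L/N}+\eps^2\lesssim\eps .
\]
The $\tilde\Sigma_l$ depend only on $E_0$. Given $E_0$, the matrix $N_k^{-1}E_0(\tilde\Sigma_{-k}^{-1}-\Sigma_{-k}^{-1})E_1^T$ is a centered Gaussian vector of dimension $O(r)$, with covariance of norm $O(\eps^2/N)$. We may thus assume that its norm is $O(\eps^2)$.

It remains to bound $N_k^{-1}E_0(\hat\Sigma_{-k}^{-1}-\tilde\Sigma_{-k}^{-1})E_1^T$. Its norm is $O(\vartheta)$, which is $O(\eps^2)$ if $N\le r^2L$. Suppose $N>r^2L$, so that $\vartheta\asymp\sqrt{L/N}$. Write
\[
\hat\Sigma_{-k}^{-1}-\tilde\Sigma_{-k}^{-1}=\sum_{l\ne k}(\hat\Sigma_l^{-1}-\tilde\Sigma_l^{-1})\otimes\Sigma_{-k,-l}^{-1}+O(\eps^2).
\]
Tested against unit vectors $x$ and $y$, the $l$th term contributes $N_k^{-1}\langle\hat\Sigma_l^{-1}-\tilde\Sigma_l^{-1},M_l(x,y)\rangle$, where
\[
M_l(x,y)=(x^TE_0)_{(l)}\Sigma_{-k,-l}^{-1}(y^TE_1)_{(l)}^T .
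\]
This is an off-diagonal block of a matrix of the form treated in (\ref{hw}), and it is bilinear in $(x,y)$. A union bound over nets gives $\sup_{x,y}\|M_l(x,y)\|\lesssim N\vartheta$. The contribution is therefore $O(r\vartheta^2)=O(\eps^2)$.

\emph{Step 3: moments.} Let $t\ge r^{C'}$ with $C'$ large. Outside a set of prior probability $Cr\exp(-ct^{1/(2m^2)})$, all eigenvalues of the $\Psi_l$ exceed $t^{-1/(2m^2)}$. If in addition $\|\Sigma\|>t$, then $\Y$ has at least $cN$ independent orthonormal coordinates of variance at least $t^{1/(2m)}$, so $P_\theta(\mathcal Y)\le t^{-cN}$. If instead $\|\Sigma\|\le t$, the conditional prior probability that $\|b\|>t$ is $O(e^{-ct/g})$. Since $r^{3/2}\le N\le r^C$, Lemma \ref{transfer} yields $Q(\|b\|>t,\mathcal Y)\le t^{-cN}$. Integrate in $t$ and apply Markov's inequality.
\end{proof}

Suppose that $\theta$ and $\theta^*$ are both typical. The tensor $b-b^*$ is thin, so (T2) and (\ref{thin}) give the first bound below. Expanding $F_k$, and applying (\ref{thin}) to the cross terms, gives the second:
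\begin{equation}\label{close}
\|b-b^*\|\lesssim\sqrt{rL},\qquad \|F_k(b,\hat\Sigma)-F_k(b^*,\hat\Sigma)\|\lesssim\eps^2 .
\end{equation}

\subsection{Locating the Envelope}

Let $\mathcal T$ be the set of typical $\theta$ with $\max_k\|P_k-P_k^*\|\le1/2$. Call a sequence \emph{negligible} if it is $o(r^{-C})$ for every $C$.

\begin{lemma}\label{locate}
With $P_*$-probability tending to one, the posterior probability of $\mathcal T^c$ is bounded by a negligible sequence.
\end{lemma}

\begin{proof}
Since $(I-P_k)b^*_{(k)}=(I-P_k)(b^*-b)_{(k)}$, every typical $\theta$ satisfies
\begin{equation}\label{meanloc}
\lambda\|P_k-P_k^*\|\lesssim\sqrt{rL}.
\end{equation}
This settles the case $\lambda^2>rL^2$. Otherwise $H\asymp N\delta^2$, so that $\eps\lesssim\eps/\delta\asymp a\to0$. Also $a\sqrt r+\sqrt L=o(\lambda)$ by (A2). We work on the event
\[
\mathcal A=\{\|E^*\|_\sigma\le C\sqrt r,\ \|E^{(0)}\|\le\sqrt L\},\qquad P_*(\mathcal A)\to1 .
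\]

\emph{Step 1: reduction to subset selection.} Let $\mathcal G$ be the deterministic set of $\Psi=(\Psi_k)$ that satisfy (T1). Order the eigenvectors of each $\Psi_k$ by eigenvalue. An envelope is then a product $S=S_1\times\cdots\times S_m$ of index sets with $|S_k|=u_k$. By Weyl's inequality, there is a fixed set $S_k^*$ that indexes the eigenvalues of $\Sigma_k$ within $C\eps$ of the true material spectrum, for all $\Psi\in\mathcal G$. By the eigenvalue equation, each corresponding eigenvector has immaterial component $O(\eps/\delta)$. Their span is thus within $O(a)$ of the true envelope.

Let $\Pi_0$ be the law of $\Psi$ when the eigenvectors are Haar and all eigenvalues in mode $k$ are independent with density $\pi_{0k}$. Relative to $\Pi_0$ and a uniform $S$, the prior has density $\prod_k\prod_{j\in S_k}(\pi_{1k}/\pi_{0k})(\psi_{kj})$, where the $\psi_{kj}$ are the eigenvalues of $\Psi_k$. This density is $e^{O(L)}$ on $\mathcal G$.

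Let $\nu_y(\Psi)\propto1_{\mathcal G}\,p_{0,\Sigma}(y)$ be the density, with respect to $\Pi_0$, of the restricted posterior in the model with mean zero. Integrating out $\xi$ shows that the posterior of $(\Psi,S)$ on $\mathcal G$ is proportional to
\begin{equation}\label{odds}
\nu_{\Y}(\Psi)\exp\{\chi(S)/2+O(L)\},\qquad \chi(S)=\|\Lambda^{1/2}\Sigma^{-1/2}P_S\Y^{\rm fit}\|^2 .
\end{equation}
Here $P_S$ projects on the product eigenvectors indexed by $S$. The function $\chi$ is additive over disjoint index sets.

On $\mathcal A$, (\ref{thin}) gives $\|P_{S^*}\Y^{\rm fit}-b^*\|\lesssim a\lambda+\sqrt L+a\sqrt r=o(\lambda)$. Hence $\chi(S^*)=\chi^*+o(\lambda^2)$ uniformly on $\mathcal G$, where $\chi^*=\|\Lambda^{1/2}\Sigma^{*-1/2}b^*\|^2$. Any $S\ne S^*$ misses a whole slice of $S^*$, so $\chi(S\cap S^*)\le\chi^*-c\lambda^2$ by (A1).

Let $x$ be the vector of eigencoordinates of $\Sigma^{-1/2}P_{S\setminus S^*}E^*$ in the first $p$ images. It has bounded dimension, and $\|x\|\lesssim\sqrt r$ on $\mathcal A$. We have $\|P_{S\setminus S^*}b^*\|\lesssim a\lambda$ and $\Lambda\preceq(1-c/g)I$. Therefore
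\begin{equation}\label{wrong}
\chi(S)\le\chi^*-c\lambda^2+(1-c/g)\|x\|^2 .
\end{equation}

\emph{Step 2: posterior eigenvectors do not overfit the noise.} We use the principle that a stable selection rule has little selection bias \citep{dwork}. If $\D$ is thin and $\Psi\in\mathcal G$, then $(\Sigma^{-1}-\Sigma^{*-1})\D$ is thin and has norm $O(\eps\|\D\|)$. Apply (\ref{thin}) to $\log(p_{0,\Sigma}/p_{0,\Sigma^*})$ and normalize. This gives
\begin{equation}\label{stable}
|\log\nu_{y}(\Psi)-\log\nu_{y-\D}(\Psi)|\lesssim\eps\big(\|y\|_\sigma\|\D\|+\|\D\|^2\big).
\end{equation}
In particular, $\nu_{\Y}\le e^{o(\lambda^2)}\nu_{E^*}$ on $\mathcal A$.

Fix $S$, $\Psi$ and a vector $t$. Then $\langle t,x\rangle=\langle E^*,\D\rangle$ for a thin $\D$ with $\langle\D,\Sigma^*\D\rangle\le(1+C\eps)\|t\|^2$. A Gaussian shift and (\ref{stable}) give
\begin{align*}
\Ex\big[1_{\mathcal A}\,\nu_{E^*}(\Psi)e^{\langle t,x\rangle}\big]
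&=e^{\langle\D,\Sigma^*\D\rangle/2}\,\Ex\big[1_{\mathcal A}(E^*+\Sigma^*\D)\,\nu_{E^*+\Sigma^*\D}(\Psi)\big]\\
&\le\exp\{\|t\|^2/2+C\eps(\sqrt r\|t\|+\|t\|^2)\}\,\Ex\nu_{E^*}(\Psi).
\end{align*}
Cover the ball of radius $C\sqrt r$ by $r^C$ unit balls. On the ball with center $t$,
\[
(1-c/g)\|x\|^2/2\le\langle t,x\rangle-\|t\|^2/2-c'\|t\|^2/g+C .
\]
Sum over the centers and integrate in $\Psi$ to obtain
\begin{align*}
\Ex\Big[1_{\mathcal A}\int e^{(1-c/g)\|x\|^2/2}\,\nu_{E^*}\,d\Pi_0\Big]
&\le r^C\max_{0\le s\le C\sqrt r}e^{C\eps\sqrt r\,s-c's^2/g}\\
&\le\exp\{CL+Cr\eps\min(1,g\eps)\}.
\end{align*}
By (A2) this is $e^{o(\lambda^2)}$, and it remains so after summing over the at most $r^C$ sets $S$. Now apply Markov's inequality, (\ref{odds}) and (\ref{wrong}). With probability tending to one, the posterior odds of $S\ne S^*$ within $\mathcal G$ are at most $e^{-c\lambda^2}$, which is negligible.
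\end{proof}

\subsection{Expansion of the Score}

For $A\in\mathbb R^{(r_k-u_k)\times u_k}$, put
\[
\check A=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad R(A)=(I+\check A)(I-\check A^2)^{-1/2}.
\]
The matrix $R(A)$ is orthogonal, and its first $u_k$ columns are $\binom IA(I+A^TA)^{-1/2}$. Almost every $\theta$ can be written as
\[
\Sigma_k=R_k\Omega_kR_k^T,\qquad b=R\xi,\qquad R_k=R(A_k),\qquad R=\textstyle\bigotimes_kR_k .
\]
Here $\Omega_k=\operatorname{diag}(\Omega_{1k},\Omega_{0k})$, and the two blocks need no longer be diagonal. By invariance, the $A_k$ are independent of the other coordinates under the prior. Their densities are proportional to $\det(I+A_k^TA_k)^{-r_k/2}$.

Let $\I$ act on row $j$ of $A_k$ by $\I_{kj}$, and let $T$ be the likelihood score for $A=(A_k)$ at $\theta^*$. Regard $w=\I^{1/2}A$ and $\hat x=\I^{-1/2}T$ as vectors. Since $\Ex\|\hat x\|^2\lesssim r$, we have $\|\hat x\|^2\le rL$ with probability tending to one. Call the data \emph{good} if this bound, $\mathcal Y$, $\mathcal A$, and the conclusions of Lemmas \ref{typical} and \ref{locate} all hold.

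\begin{lemma}\label{score}
For good data and $\theta\in\mathcal T$,
\begin{gather}
\|w\|\lesssim\sqrt{rL},\qquad \|A_k\|\lesssim a,\qquad \|\Omega_k-\Sigma_k^*\|\lesssim\eps,\qquad \|\xi-\xi^*\|\lesssim\sqrt{rL},\label{local}\\
\|\nabla_w\log\pi(\theta\mid\Y)-(\hat x-w)\|\lesssim\kappa .\label{grad}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: proof of (\ref{local}).} The lower left block of $R_k^T\Sigma_kR_k$ is zero. The same block of $R_k^T\Sigma_k^*R_k$ is
\begin{equation}\label{block}
(I+A_kA_k^T)^{-1/2}(\Omega_{0k}^*A_k-A_k\Omega_{1k}^*)(I+A_k^TA_k)^{-1/2}.
\end{equation}
So (T1) gives the commutator bound $\|[\Sigma_k^*,\check A_k]\|\lesssim\eps$. With (\ref{meanloc}) and (\ref{info}), this gives $\|w\|^2\lesssim rL$, and hence $\|A_k\|\lesssim a$. The power series for $R_k$ gives $\|[\Sigma_k^*,R_k]\|\lesssim\eps$, which implies the bound on $\Omega_k$. Finally, $\|\xi-\xi^*\|\le\|b-b^*\|+Ca\lambda\lesssim\sqrt{rL}$.

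\emph{Step 2: the derivative.} Differentiate with respect to $A_k$ in a direction $B$ with $\langle B,\I B\rangle\le1$. Write $K_k=\Omega_k^{-1}$ and $K=\bigotimes_kK_k$. By (\ref{info}),
\[
\|B\|_F\lesssim H^{-1/2},\qquad \|[K_k^*,\check B]\|_F\lesssim N^{-1/2}.
\]
The derivative of the log prior is $O(ra/\sqrt H)=O(\kappa)$.

The matrix $\Theta=R_k^T\partial_BR_k$ is antisymmetric and has rank at most $3u_k$. It is a convergent power series in $\check A_k$ and $\check B$, linear in $\check B$, with leading term $\check B$. The product rule for commutators therefore gives
\begin{equation}\label{comm}
\|\Theta-\check B\|\lesssim\frac a{\sqrt H},\qquad
\|[K_k,\Theta]-[K_k^*,\check B]\|\lesssim\frac\eps{\sqrt H}+\frac a{\sqrt N}\asymp\frac\eps{\sqrt H}.
\end{equation}
Put $E=R^T(\Y-b)$ and $\tilde F=R_k^TF_k(b,\Sigma)R_k$. Up to terms free of $A$, the log-likelihood is $-\langle E,KE\rangle/2$. Since $\tr([K_k,\Theta]\Omega_k)=0$, its derivative is
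\begin{equation}\label{deriv}
\tfrac12N_k\tr\{[K_k,\Theta](\tilde F-\Omega_k)\}+\langle KE,\xi\times_k\Theta\rangle .
\end{equation}

\emph{Step 3: the covariance term.} By (T3), (\ref{comm}) and bounded rank, the first term of (\ref{deriv}) equals
\[
N_k\langle\Omega_{0k}^{*-1}B-B\Omega_{1k}^{*-1},\tilde F_{01}\rangle+O(N\eps^2/\sqrt H),
\]
where the subscript $01$ denotes the lower left block. The error is $O(\kappa)$.

By (T4) and (\ref{close}), replacing $F_k(b,\Sigma)$ by $F_k(b^*,\hat\Sigma)$ changes $\tilde F_{01}$ by $O(\eps^2)$. Moreover, $F_k(b^*,\hat\Sigma)-\Sigma_k^*=O(\eps)$ and $R_k-I=O(a)$. Using (\ref{block}), and (T4) at $\theta^*$, we obtain
\[
\tilde F_{01}=F_k(b^*,\Sigma^*)_{01}+\Omega_{0k}^*A_k-A_k\Omega_{1k}^*+O(\eps^2+\eps a).
\]
The remainder contributes $O\{\sqrt N\eps(\eps+a)\}=O(\kappa)$. The main terms give exactly the covariance part of $\langle B,T_k-\I A_k\rangle$.

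\emph{Step 4: the mean term.} By (T2), (\ref{thin}) and $\|\xi\|\lesssim\sqrt H$, replacing $\Theta$ by $\check B$ in the second term of (\ref{deriv}) costs $O(a\sqrt{rL})=O(\kappa)$. Put $J=K(\xi\times_k\check B)$, and let $J^*$ be its value at $\theta^*$. Both are supported on the block that is immaterial in mode $k$ only. What remains is therefore
\[
\langle E^*,RJ\rangle+\langle R^T\xi^*,J\rangle .
\]
By (\ref{local}), $\|J^*\|\lesssim1$ and $\|J-J^*\|+\|RJ-J^*\|\lesssim\eps+a$. On the block in question, $R^T\xi^*=-\xi^*\times_k\check A_k+O(\lambda a^2)$, and $\lambda a\le\sqrt{rL}$. The last display thus equals
\[
\langle E^*,J^*\rangle-\langle\xi^*\times_k\check A_k,J^*\rangle+O\{\sqrt{rL}(\eps+a)\}.
\]
This is the mean part of $\langle B,T_k-\I A_k\rangle$, up to $O(\kappa)$.
\end{proof}

\subsection{Proof of Theorem \ref{bvm}}

Fix $q=2m+2$.

\medskip\noindent\textbf{Step 1: coupling the posterior.}
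Fix good data. Condition the posterior on the product set where $\|w\|\le C\sqrt{rL}$, the eigenvalues of the $\Omega_k$ lie in $[c,C]$, and $\|\xi\|\le r^C$. This set contains $\mathcal T$, so the change in total variation is negligible. On the ball, the marginal density of $w$ has the form $\exp\{-\|w-\hat x\|^2/2+\varphi(w)\}$ with $\varphi$ smooth. The gradient $\nabla\varphi$ is the conditional mean, given $w$, of the error in (\ref{grad}). That error is $O(\kappa)$ on $\mathcal T$ and at most $r^C$ on the product set. Hence $\|\nabla\varphi\|_{L^{2q}}\lesssim\kappa$.

We now use synchronous coupling, as in \citet{hug}. Run two stationary Langevin diffusions with the same Brownian motion, both reflected in the ball \citep{tanaka}. One targets this marginal, and the other targets $N(\hat x,I)$ restricted to the ball. By convexity, reflection does not increase their distance $D_t$. If $w_s$ denotes the first diffusion, then
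\[
D_t\le e^{-t}D_0+\int_0^te^{s-t}\|\nabla\varphi(w_s)\|\,ds .
\]
Apply Minkowski's inequality and let $t\to\infty$. The Wasserstein distance of order $2q$ between the two targets is $O(\kappa)$. For $C$ large, $N(\hat x,I)$ has negligible mass outside the ball.

We can therefore couple the unconditioned posterior of $w$ with a standard normal vector $x'$ so that, outside an event of negligible conditional probability, $w-\hat x-x'$ has $L^{2q}$ norm $O(\kappa)$. Draw the rest of $\theta$ from its posterior given $w$. For data that are not good, use the independent coupling. By conjugacy,
\begin{equation}\label{conj}
\xi=\Lambda W+(\Lambda\otimes\Omega_1)^{1/2}x_0',\qquad \Omega_1=\textstyle\bigotimes_k\Omega_{1k},
\end{equation}
where $W$ is the material block of $R^T\Y^{\rm fit}$, and $x_0'$ is standard normal and independent of $(\Y,x')$. Put $(Z_1',\ldots,Z_m')=\I^{-1/2}x'$ and $Z_0'=(G^{-1}\otimes\Omega_1^*)^{1/2}x_0'$.

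\medskip\noindent\textbf{Step 2: coupling the data.}
Let $\bar E$ be the whitened version of $E^*$, and let $E_j^{(k)}$ be row $j$ of the mode-$k$ matricization of $E^{(k)}$. By (\ref{deriv}), row $j$ of $T_k$ is
\begin{gather*}
T_{kj}=\sqrt{N_k}\operatorname{diag}_i\Big\{\frac{\omega^*_{1k,i}-\omega^*_{0k,j}}{(\omega^*_{1k,i}\omega^*_{0k,j})^{1/2}}\Big\}U_{kj}
+\frac{\xi^*_{(k)}\Omega_{1,-k}^{*-1}E_j^{(k)}}{\omega^*_{0k,j}},\\
U_{kji}=N_k^{-1/2}\sum_s(\bar E_{(k)})_{u_k+j,s}(\bar E_{(k)})_{is}.
\end{gather*}
From these sums, delete the $O(r)$ columns $s$ that belong to the first $p$ images and have at most one immaterial index. The resulting vector $\tilde U$ is independent of $E^{(0)},\ldots,E^{(m)}$, and $\Ex\|U-\tilde U\|^2\lesssim r^2/N$.

The $O(r)$ coordinates of $\tilde U$ are uncorrelated centered quadratic forms $\langle\bar E,M_i\bar E\rangle$. They have variance $1-O(r/N)$, with $\|M_i\|\lesssim N^{-1/2}$ and $\|M_i\|_F\le1$. By Gaussian integration by parts, the conditional mean given $\tilde U$ of $\mathcal K_{ij}=2\langle M_i\bar E,M_j\bar E\rangle$ is a Stein kernel for $\tilde U$. Also $\operatorname{var}\mathcal K_{ij}\le8\|M_iM_j\|_F^2\lesssim1/N$.

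\citet{lnp} show that the quadratic Wasserstein distance from a centered law to the standard normal is at most the $L^2$ Hilbert--Schmidt distance from its Stein kernel to $I$. Consequently there is a standard normal $U^\circ$, independent of $E^{(0)},\ldots,E^{(m)}$, with $\Ex\|U-U^\circ\|^2\lesssim r^2/N$.

Let $T^\circ$ be $T$ with $U^\circ$ in place of $U$. Put $(Z_1,\ldots,Z_m)=\I^{-1}T^\circ$ and $Z_0=E^{(0)}\times_{m+1}G^{-1/2}$. Then $Z\sim\mathcal N$, and $\|\hat x-\I^{-1/2}T^\circ\|\le\|U-U^\circ\|$ by (\ref{info}).

\medskip\noindent\textbf{Step 3: from the Euclidean norm to the maximum norm.}
The error $\kappa$ need not tend to zero, so we must show that it is spread over many slices. Changing the signs of true immaterial eigenvectors leaves $P_*$, the prior, $\mathcal T$ and the good event invariant. It changes the signs of the corresponding rows of $w$, $\hat x$ and $U$. Average each of the two couplings over this finite group, acting in the same way on $x'$ and $U^\circ$. All the properties above are preserved. Then join the two couplings so that they are conditionally independent given $\Y$. This gives the independence claims of the theorem.

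Let $\mathcal E$ be the event that the data are good, $\|U-U^\circ\|\le\kappa$, $\theta\in\mathcal T$, and the exceptional event of Step 1 does not occur. With probability tending to one, $P(\mathcal E^c\mid\Y,U^\circ)$ is negligible. The vector
\[
\rho=1_{\mathcal E}\,(w-\I^{-1/2}T^\circ-x')
\]
has $L^{2q}$ norm $O(\kappa)$, and its law is invariant under sign changes of its rows $\rho_{kj}$. Put $\mathcal R_k=A_k-Z_k-Z_k'$. On $\mathcal E$,
\[
y_{ki}(\mathcal R)=\sum_j(\Gamma_{0k}^*)_{ij}\,C_{ki}^{-1/2}\I_{kj}^{-1/2}\rho_{kj},
\]
and every matrix coefficient has norm at most $\sqrt\mu$. Write $O_q(s)$ for a variable whose $L^q$ norm on $\mathcal E$ is $O(s)$. Insert independent signs, and apply Hoeffding's inequality with a union bound. This gives
\begin{equation}\label{rows}
\max_{k,i}\|y_{ki}(\mathcal R)\|=O_q(\kappa\sqrt{\mu L})=O_q(\mathfrak e).
\end{equation}

\medskip\noindent\textbf{Step 4: the core and the bias.}
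The rows of $Z_k+Z_k'$ are independent, with covariances $2\I_{kj}^{-1}$. The cross-covariance of row $j$ with $E_j^{(k)}$ is $\I_{kj}^{-1}\xi^*_{(k)}$, and these pairs are independent over $j$. Use moment bounds for independent sums, together with $\|A_k\|\lesssim a$ and $\|\mathcal R_k\|\lesssim\|\rho\|/\sqrt H$ on $\mathcal E$. We find
\begin{equation}\label{second}
\begin{aligned}
\lambda(A_k^TA_k-2V_k)&=O_q(\sqrt{r/H}+a\kappa)=O_q(\mathfrak e),\\
E^{(k)}\times_kA_k^T-\xi^*\times_kV_k&=O_q(\sqrt{r/H}+a\kappa)=O_q(\mathfrak e).
\end{aligned}
\end{equation}
Expanding $R$, and using (\ref{thin}) and $\mathcal A$, gives
\[
W=\xi^*+E^{(0)}+\sum_k\big(E^{(k)}\times_kA_k^T-\tfrac12\xi^*\times_kA_k^TA_k\big)+O(\lambda a^4+\sqrt r\,a^2).
\]
The remainder is $O(\mathfrak e)$. By (\ref{second}), the two terms in each summand cancel up to $O_q(\mathfrak e)$. Since $I-\Lambda=(I+\tau^2G)^{-1}=O(1/g)$, equation (\ref{conj}) yields
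\begin{equation}\label{core}
\xi=\xi^*-(I-\Lambda)\xi^*+(Z_0+Z_0')\times_{m+1}G^{1/2}+O_q(\mathfrak e).
\end{equation}
In the original coordinates we have exactly $b=\llbracket\zeta;\Gamma_{11}^*+\Gamma_{01}^*A_1,\ldots,\Gamma_{1m}^*+\Gamma_{0m}^*A_m\rrbracket$, where
\[
\zeta=\llbracket\xi;(I+A_1^TA_1)^{-1/2},\ldots,(I+A_m^TA_m)^{-1/2}\rrbracket=\xi-\sum_k\xi^*\times_kV_k+O_q(\mathfrak e)
\]
by (\ref{local}) and (\ref{second}). With (\ref{rows}) and (\ref{core}), this proves (a) in the stronger form $\mx{\mathcal R}=O_q(\mathfrak e)$.

\medskip\noindent\textbf{Step 5: means and standard deviations.}
Given $Z$, the function $z\mapsto f_v(\Delta+Z+z)$ is a polynomial in $y_v(z)$ that is affine in each block. Its monomials are orthonormal under $\mathcal N$. Hence its mean is $f_v(\Delta+Z)$, and $s_v^2$ is the sum of the squares of its nonconstant coefficients. On $\mathcal E$ it follows that
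\[
|\beta_v-f_v(\Delta+Z+Z')|\lesssim s_v\mx{\mathcal R}\big(1+\|y_v(Z')\|+\mx{\mathcal R}\big)^m .
\]
By the inequalities of H\"older and Markov, the conditional $L^2$ norm of the right side on $\mathcal E$, given $(\Y,U^\circ)$, is $s_vO_P(\mathfrak e)$ uniformly in $v$. By the fourth-moment bound in Lemma \ref{typical}, the contribution of $\mathcal E^c$ is negligible.

It remains to check that $\min_vs_v\ge r^{-C}$ with probability tending to one. The terms that contain $Z_0'$ give
\[
s_v^2\gtrsim n^{-1}\prod_k\big\{\|(\Gamma_{1k}^*+\Gamma_{0k}^*Z_k)^Te_{v_k}\|^2+\tr C_{kv_k}\big\}.
\]
Either row $v_k$ of $\Gamma_{1k}^*$ has squared norm at least $1/2$, or $\tr C_{kv_k}\gtrsim1/(N+\lambda^2)$. Since $\|Z_k\|=o_P(1)$, each factor is at least $r^{-C}$. This proves (b).

\medskip\noindent\textbf{Step 6: the correction.}
In the frame $R$, the matrix $V_k(\theta)$ is the partial trace over rows of the inverse of the operator with quadratic form
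\[
B\mapsto N_k\|\Omega_{0k}^{-1/2}(\Omega_{0k}B-B\Omega_{1k})\Omega_{1k}^{-1/2}\|_F^2+\|\Omega_{0k}^{-1/2}B\xi_{(k)}\Omega_{1,-k}^{-1/2}\|_F^2 .
\]
If $\langle B,\I B\rangle=1$, then (\ref{local}) shows that the square root of this form is $1+O(\eps+a)$. Thus $\|V_k(\theta)-V_k\|\lesssim(\eps+a)r/H$ on $\mathcal E$. In particular, $\|\Delta(\theta)\|=o(\|\eta\|)$ there, so the correction is applied. By (\ref{core}) and $\lambda\lesssim g$, we have $\xi-\xi^*=O_q(1)$. Therefore
\[
\sqrt n\,\|\Delta(\theta)-\Delta\|=O_q\{\lambda(\eps+a)r/H+r/H+1/g\}=O_q(\mathfrak e).
\]
The factors $(I+A_k^TA_k)^{-1/2}$ change $\sqrt n\,\Delta(\theta)$ by $O\{a^2(1+r/\sqrt H)\}=O(\mathfrak e)$. So the conclusion of Step 4 holds for corrected draws with $\Delta=0$. Correction at most doubles $\|\beta\|$, so Step 5 also applies. \qed

\subsection{Proof of Theorem \ref{cover}}

We have $f_v(\Delta)=\beta_v^*+\ell_v(\Delta)$ and $\mx Z+\mx{Z'}=O_P(\sqrt L)$. As a polynomial in $y_v(z)$, the function $f_v(\Delta+z)-f_v(\Delta)-\ell_v(z)$ has degree at most $m+1$, and its coefficients are at most $\varrho_v\sigma_v$ in absolute value. Theorem \ref{bvm} and regularity therefore give, uniformly on $\mathcal V$,
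\begin{gather*}
\frac{\hat s_v}{\sigma_v}=1+o_P(L^{-1}),\qquad
\frac{\hat\beta_v-\beta_v^*}{\sigma_v}=d_v+\frac{\ell_v(Z)}{\sigma_v}+o_P(L^{-1/2}),\\
\frac{\beta_v-\hat\beta_v}{\sigma_v}=\frac{\ell_v(Z')}{\sigma_v}+o_P(L^{-1/2}).
\end{gather*}
Part (a) follows.

For (b), put $\mathcal M(z)=\max_{\mathcal V}|\ell_v(z)|/\sigma_v$. The sampling maximum is $\mathcal M(Z)+o_P(L^{-1/2})$, and the posterior maximum is $\mathcal M(Z')+o_P(L^{-1/2})$. A maximum of $d\ge2$ jointly normal variables, each standard, falls in any interval of length $t$ with probability $O(t\sqrt{\log d})$ \citep{cck}. Here $\log d\lesssim L$. Since $Z'$ is independent of $\Y$, the posterior distribution function of the maximum is uniformly within $o_P(1)$ of the continuous distribution function $F$ of $\mathcal M(Z)$. Thus $F(\hat c_\alpha(\mathcal V))\to1-\alpha$ in probability. By the same bound, $F$ evaluated at the sampling maximum converges in law to a uniform variable. This proves (b). \qed

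\subsection{Proof of Theorem \ref{null}}

Suppose that row $v_k$ of $\Gamma_{1k}^*$ is zero. Then $f_v(\Delta+z)=\langle y_{kv_k}(z),\phi_v(z)\rangle$, where $\phi_v$ does not involve $z_k$. The entries of $\phi_v(Z)$ are among the nonconstant coefficients of $z\mapsto f_v(\Delta+Z+z)$. Hence $s_v\ge\|\phi_v(Z)\|$, and $|f_v(\Delta+Z)|\le s_v\|y_{kv_k}(Z)\|$. Theorem \ref{bvm}(b) gives
\[
\max_{\mathcal V_0}|\hat\beta_v|/\hat s_v\le\max_{k,i}\|y_{ki}(Z)\|+o_P(L^{-1/2}).
\]
Each $\|y_{ki}(Z)\|^2$ has the $\chi^2_{u_k}$ law. Shifting $c_\alpha^0\asymp\sqrt L$ by $o(L^{-1/2})$ changes the corresponding tail probability by a factor $1+o(1)$. A union bound proves the first claim. The second follows by combining the first with Theorem \ref{cover}(b), since $\beta^*$ vanishes on $\mathcal V_0$ and $\hat c_\alpha$ increases with the index set. \qed

\end{document}
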